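\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\CG}{\mathcal G}
\newcommand{\CM}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\newcommand{\dm}{d_{\max}}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{On the amount of independence that determines the maximal vertex degree of large random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random graphs on $n$ vertices whose edges have probability $\rho/n\le 1/2$ and are only $k$-wise independent. In the limit $\rho/\ln n\to\chi\in(0,\infty]$, $k/\ln n\to\kappa\in(0,\infty)$, we find the exact interval of constants to which the centered and normalized maximal degree can converge. This interval reduces to the Erd\H os--R\'enyi value if and only if $\kappa\ge\kappa_*(\chi)$. The threshold is explicit; in particular, $\kappa_*(\infty)=2$ and $\kappa_*(1)=4(\sqrt e-1)^2$. It is exactly twice the amount needed to keep the maximal degree from being too large.

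For $\kappa>\kappa_*$, the maximal degree is tight at the same location and on the same scale as in the Erd\H os--R\'enyi graph. Its asymptotic distribution is determined by $k$-wise independence if and only if $k/\ln n\to\infty$.
\end{abstract}

\section{Introduction}

A graph on the vertex set $\{1,\dots,n\}$ is given by its edge indicators $\mathrm a_e\in\{0,1\}$. We denote its vertex degrees by $d_1,\dots,d_n$ and their maximum by $\dm$. Under the Erd\H os--R\'enyi law $\bP$, the $\mathrm a_e$ are independent with mean $p=\rho/n$. Throughout the paper $q=1-p$, $L=\ln n$, and
\begin{equation}\label{regime}
p\le 1/2,\qquad \rho/L\to\chi\in(0,\infty],\qquad n\to\infty .
\end{equation}
The behavior of $\dm$ under $\bP$ is classical \cite[Chapter 3]{B}. If $\chi=\infty$, then $\dm-(n-1)p$ is asymptotic in probability to $\sqrt{2npqL}$. If $\chi<\infty$, then $\dm/\rho$ converges in probability to the root $\alpha>1$ of
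\begin{equation}\label{alpha}
\chi(\alpha\ln\alpha-\alpha+1)=1 .
\end{equation}

Khorunzhiy \cite{K19} bounds the deviations of $\dm$ by means of moments of the degrees, which he compares with restricted Bell polynomials (see also \cite{K20}). The moments he uses have order $O(\ln n)$. His argument therefore sees only $O(\ln n)$ edges at a time, although $\dm$ depends on all of them. This suggests the following question. \emph{What exactly do the moments up to order $k$ say about the maximal degree, and at which order do they begin to determine it?}

Let $\CG_k$ be the set of laws $\bQ$ on graphs under which all joint moments of the $\mathrm a_e$ of order at most $k$ are the same as under $\bP$. Equivalently, every edge has probability $p$ and any $k$ edges are independent. Let $k/L\to\kappa$ and put
\begin{equation}\label{kstar}
\kappa_*=\begin{cases}
2,&\chi=\infty,\\
4\chi(\sqrt\alpha-1)^2,&\chi_0\le\chi<\infty,\\
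2\chi(\alpha-2),&0<\chi\le\chi_0,
\end{cases}
\qquad \chi_0=\frac1{4\ln4-3}.
\end{equation}
Under \eqref{regime} we prove three statements.

\begin{itemize}
\item For every $\kappa\in(0,\infty)$, we find all constants that can be the limit of the centered and normalized maximal degree (Theorem \ref{range}). The classical value is the only one if and only if $\kappa\ge\kappa_*$.
\item For $\kappa>\kappa_*$, the maximal degree is within $O(\sqrt{\rho/L})$ of its classical location, in probability (Theorem \ref{tight}). For $\chi<\infty$ it is thus determined up to a bounded error.
\item The asymptotic distribution of $\dm$ is the classical one for all laws in $\CG_k$ if and only if $\kappa=\infty$ (Theorem \ref{law}).
\end{itemize}
For example, let $p=1/2$. If $k\sim\kappa\ln n$ with $1\le\kappa\le2$, then the possible constant limits of $(\dm-n/2)/\sqrt{n\ln n}$ fill exactly the interval $[\sqrt\kappa/2,\sqrt2/2]$.

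The systematic study of $\CG_k$ is due to Alon and Nussboim \cite{AN}. Their Lemma 3 shows that $\dm-(n-1)p=O(\sqrt{\rho L})$ when $k$ and $\rho$ exceed suitable multiples of $L$. Tail bounds for a single $k$-wise independent sum go back to \cite{SSS}, and moment bounds of optimal order are given in \cite{Sk}. Benjamini, Gurel-Gurevich and Peled \cite{BGP} brought the classical moment problem into this subject, and Peled, Yadin and Yehudayoff \cite{PYY} compared it with its discrete version for the event that all bits equal one. The closest analog of our question is the treatment in \cite{BGP} of the tribes function, a disjunction of conjunctions of disjoint blocks of bits. There the independence needed to preserve the threshold is found up to a constant factor, and $k\gg\ln n$ is shown to preserve the limiting probability. Our first moment, second moment and factorial moment arguments follow the same pattern. We know of no earlier sharp threshold for the maximal degree.

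The threshold \eqref{kstar} cannot be read off from the tail of one degree. That tail has the correct order as soon as $\kappa>\kappa_*/2$. For $\kappa_*/2<\kappa<\kappa_*$, however, the vertices of large degree can all be moved to an event of vanishing probability. Proving this requires changing the distribution of all $n$ degrees at once, although any two of them share an edge, while keeping the moments exact. This construction (Lemma \ref{glue}) is the main new step.

Section 2 contains the statements on the binomial distribution that we need. In Section 3 we formulate and prove the results on the maximal degree. The statements of Section 2 are proved in Section 4, and the construction is carried out in Section 5.

\section{Polynomials and moments of the binomial distribution}

In this section $N$ is any sequence of integers with $N/n\to1$, and $X$ has the binomial distribution $\mu$ with parameters $N$ and $p$. Put
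$$
\sigma^2=Npq,\qquad \ell=\sigma/\sqrt L,\qquad \tau=\lim 1/\ell=\chi^{-1/2}\in[0,\infty).
$$
We say that a sequence $s=s_n$ is \emph{at level} $t$ if $(s-Np)/(\sigma\sqrt L)\to t$. For a measure $\nu$ we write $\bar\nu(s)=\nu([s,\infty))$. The letters $c,C$ denote positive constants independent of $n$, and inequalities are meant for large $n$.

Let
$$
I(t)=\tau^{-2}\big((1+\tau t)\ln(1+\tau t)-\tau t\big),
$$
with $I(t)=t^2/2$ if $\tau=0$. The Stirling formula and the identity $\mu(s+1)/\mu(s)=(N-s)p/((s+1)q)$ give the following standard estimates. For integers $s$ at level $t>0$ and integers $j=o(\ell L)$,
\begin{equation}\label{binom}
\bar\mu(s)\asymp\ell\mu(s)=n^{-I(t)+o(1)},\qquad
\bar\mu(s+j)=\bar\mu(s)\,e^{-(I'(t)+o(1))j/\ell}.
\end{equation}

For $t,v>0$ define
\begin{equation}\label{w}
w(t,v)=\begin{cases}
\dfrac{t-\tau v/2}{\sqrt{2v}},&\tau^2v\le2,\\[8pt]
\dfrac{1+\tau t-\tau^2v}{2},&\tau^2v\ge2 .
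\end{cases}
\end{equation}
This function is continuous, strictly increasing in $t$ and strictly decreasing in $v$. It equals $1$ at $v=J(t)$, where
\begin{equation}\label{J}
J(t)=\begin{cases}
2\tau^{-2}(\sqrt{1+\tau t}-1)^2,&\tau t\le3,\\
\tau^{-2}(\tau t-1),&\tau t\ge3,
\end{cases}
\end{equation}
with $J(t)=t^2/2$ if $\tau=0$. Finally, let
\begin{equation}\label{Ik}
I_\kappa(t)=\int_0^{\min(\kappa,J(t))}\arcosh w(t,v)\,dv .
\end{equation}
This function is continuous in $(\tau,\kappa,t)$ and increases strictly from $0$ to $\infty$ with $t$. We check in subsection 4.1 that $I_\kappa(t)=I(t)$ for $\kappa\ge J(t)$. Hence $I_\kappa(t)<I(t)$ for $\kappa<J(t)$.

\begin{theorem}\label{L1}
Let $K/L\to\kappa\in(0,\infty)$. Uniformly over polynomials $P$ of degree at most $K$, the following bounds hold:

\smallskip\noindent a) $|P(x)|\,\mu(x)\le C\ell^{-1}\,\E|P(X)|$ for all $x\in\{0,\dots,N\}$;

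\smallskip\noindent b) if the integers $s$ are at level $t>0$ and $\kappa<J(t)$, then
$$
\E\big(|P(X)|\one_{X\ge s}\big)\le n^{I_\kappa(t)-I(t)+o(1)}\,\E|P(X)| .
$$
\end{theorem}

We use part b) in its dual form.

\begin{corollary}\label{dual}
Under the assumptions of Theorem \ref{L1} b), there is a real function $h$ on $\{0,\dots,N\}$ such that $\E h(X)P(X)=0$ whenever $\deg P\le K$, and
$$
h(x)=1\ \ (x\ge s),\qquad |h(x)|\le\vep_n=n^{I_\kappa(t)-I(t)+o(1)}\ \ (x<s).
$$
\end{corollary}

\begin{proof}
Regard the polynomials of degree at most $K$ as a subspace of $L^1(\{x<s\},\mu)$. By Theorem \ref{L1} b), the functional $P\mapsto-\E(P(X)\one_{X\ge s})$ has norm at most $\vep_n$ on this subspace. Its Hahn--Banach extension defines $h$ on $\{x<s\}$.
\end{proof}

Let $\CM_K$ be the set of probability measures on $\{0,\dots,N\}$ whose first $K$ moments are those of $\mu$.

\begin{theorem}\label{mom}
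Let $K/L\to\kappa\in(0,\infty]$, and let the integers $s$ be at level $t>0$. Uniformly over $\nu\in\CM_K$, the following statements hold:

\smallskip\noindent a) if $\kappa<J(t)$, then $\bar\nu(s)\le n^{-I_\kappa(t)+o(1)}$;

\smallskip\noindent b) if $\kappa>J(t)$, then $\bar\nu(s)\le C\bar\mu(s)$; moreover, there is a polynomial $V$ of degree at most $K-2$, nonnegative on $\{0,\dots,N\}$, such that
\begin{equation}\label{V}
\E V(X)=1,\qquad \E (X-s)^2V(X)\le C\ell^2;
\end{equation}

\noindent c) if $\kappa=\infty$, then $\bar\nu(s)=\bar\mu(s)(1+o(1))$.
\end{theorem}

\noindent{\it Remark.} Together these theorems say that $J(t)L$ is the smallest degree at which a polynomial can carry its $L^1(\mu)$ mass at level $t$. The second line of \eqref{J} is a lattice effect. For $\tau t>3$, the best polynomials contain a falling factorial $(x)_j=x(x-1)\cdots(x-j+1)$, which is nonnegative on $\{0,\dots,N\}$ but not on the real line.

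\section{Asymptotic properties of the maximal degree}

Unless stated otherwise, we now take $N=n-1$. Let
$$
T_n=\frac{\dm-Np}{\sigma\sqrt L}.
$$
Define positive numbers $t_*$, $t_+(\kappa)$ and $t_-(\kappa)$ by
\begin{equation}\label{tpm}
I(t_*)=1,\qquad I_\kappa(t_+)=1,\qquad t_-=\min\{t_*,\,J^{-1}(\kappa/2)\}.
\end{equation}
If $\chi<\infty$, then $1+\tau t_*=\alpha$. If $\chi=\infty$, then $t_*=\sqrt2$. In both cases \eqref{kstar} reads $\kappa_*=2J(t_*)$. Therefore $t_-\le t_*\le t_+$, and
$$
t_+=t_*\iff\kappa\ge\kappa_*/2,\qquad\qquad t_-=t_*\iff\kappa\ge\kappa_* .
$$

We need two lemmas. The first one produces a vertex of a prescribed large degree.

\begin{lemma}\label{second}
Let $k/L\to\kappa<\infty$, and let the integers $s$ be at level $t>0$ with $2J(t)<\kappa$. Suppose that $\omega\to\infty$, $\omega=o(L)$ and $n\bar\mu(s+\omega\ell)\to\infty$. Then for any sequence $\bQ\in\CG_k$, with probability tending to one, some vertex satisfies $|d_i-s|\le\omega\ell$.
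\end{lemma}

\begin{proof}
Take $V$ from Theorem \ref{mom} b) with $K=\lfloor k/2\rfloor$. Put
$$
f(x)=V(x)\one_{|x-s|\le\omega\ell},\qquad Z=\frac1n\sum_{i=1}^nf(d_i).
$$
Since $V(x)\big(1-(x-s)^2/(\omega\ell)^2\big)\le f(x)\le V(x)$, relation \eqref{V} gives $\E_\bQ Z\to1$. By Theorem \ref{L1} a) and \eqref{binom}, $\max f\le C/\bar\mu(s+\omega\ell)=o(n)$. The product $V(d_1)V(d_2)$ has degree at most $k$ in the edge indicators, so
$$
\E_\bQ Z^2\le o(1)+\E V(d_1)V(d_2),
$$
where the last expectation is taken under $\bP$.

The degrees $d_1$ and $d_2$ share one edge. Conditioning on it gives $\E V(d_1)V(d_2)=1+pq\delta^2$, where
$$
\delta=\E(V(d_1)\mid \mathrm a_{12}=1)-\E(V(d_1)\mid \mathrm a_{12}=0).
$$
By the symmetry of the edges at vertex $1$ and by \eqref{V}, $\sigma^2\delta=\E(X-Np)V(X)=O(\sigma\sqrt L)$. Thus $pq\delta^2=O(L/n)$, and $Z\to1$ in $\bQ$-probability.
\end{proof}

The second lemma turns a perturbation of one degree into a law in $\CG_k$. Norms and expectations refer to $\mu$ and $\bP$, and $D^\pm=\max(\pm D,0)$.

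\begin{lemma}\label{glue}
Fix an integer $m\ge2$. Let $k/L\to\kappa$ and $K/L\to\kappa'$, where $0<\kappa/m<\kappa'<\infty$. Let $h$ be orthogonal in $L^2(\mu)$ to all polynomials of degree at most $K$. Let $(c_b,\theta_b)$ be a fixed number of pairs of reals, possibly depending on $n$, such that $c_b=O(1)$, $|\theta_b|\,\|h\|_2\to0$, and
\begin{equation}\label{cancel}
\sum_bc_b=1,\qquad\sum_bc_b\theta_b^{\,j}=0\quad(1\le j<m).
\end{equation}
Put
$$
D_b=\prod_{i=1}^n\big(1+\theta_bh(d_i)\big),\qquad D=\sum_bc_bD_b .
$$
Then $\E D_b\to1$ for each $b$. If in addition $\E D^-\le e^{-\sqrt n}$, then there are $\bQ\in\CG_k$ such that $\E|d\bQ/d\bP-D|\to0$.
\end{lemma}

The proof of Lemma \ref{glue} is given in Section 5.

\begin{theorem}\label{range}
Assume \eqref{regime}, and let $k/L\to\kappa\in(0,\infty)$.

\smallskip\noindent a) For any sequence $\bQ\in\CG_k$ and any $\vep>0$,
$$
\bQ\big(t_-(\kappa)-\vep\le T_n\le t_+(\kappa)+\vep\big)\to1 .
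$$

\noindent b) For each $t\in[t_-(\kappa),t_+(\kappa)]$ there is a sequence $\bQ\in\CG_k$ under which $T_n\to t$ in probability.

\smallskip\noindent In particular, $T_n\to t_*$ in probability for all sequences $\bQ\in\CG_k$ if and only if $\kappa\ge\kappa_*$.
\end{theorem}

\begin{proof}
a) Let $t>t_+$. Choose $0<\kappa'<\min(\kappa,J(t))$ with $I_{\kappa'}(t)>1$. The law of each degree belongs to $\CM_k$. Theorem \ref{mom} a) with $K=\lfloor\kappa'L\rfloor$ and the union bound give $\bQ(T_n\ge t)\to0$.

If $0<t<t_-$, then $2J(t)<\kappa$ and $I(t)<1$. Lemma \ref{second} with $\omega=\sqrt L$ gives $T_n\ge t-o(1)$ with probability tending to one.

\smallskip
b) We first show that both bounds of a) can be approached.

\smallskip
\emph{Graphs with a small maximal degree.} Let $J(t)>\kappa/2$, and let $s$ be at level $t$. Choose $\kappa'\in(\kappa/2,J(t))$ and take $h$ from Corollary \ref{dual} with $K=\lfloor\kappa'L\rfloor$. If $\vep=n^{-c}$ with $c$ small enough, then $\|h\|_2\le\vep^2$ and $|h(x)|\le\vep^2$ for $x<s$. We apply Lemma \ref{glue} with $m=2$ and
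$$
(c_0,\theta_0)=(1-\vep,\,-1),\qquad(c_1,\theta_1)=\big(\vep,\,(1-\vep)/\vep\big).
$$
Both $D_0$ and $D_1$ are nonnegative, and $D_0$ vanishes on the event $\{\dm\ge s\}$. We obtain $\bQ\in\CG_k$ with
\begin{equation}\label{small}
\bQ(\dm\ge s)\le\vep\,\E D_1+o(1)\to0 .
\end{equation}

\emph{Graphs with a large maximal degree.} Let $t_*<t<t_+$, so that $\kappa<J(t)$ and $I_\kappa(t)<1$. As in \cite[Lemma 5]{AN}, we perturb many disjoint sets of edges independently. Fix a set $U$ of $\lfloor n/L\rfloor$ vertices. Apply Corollary \ref{dual} with $N=n-|U|$, $K=k$ and $s$ at level $t$. The measure $\nu=(1+h/\vep_n)\mu$ belongs to $\CM_k$, and $\bar\nu(s)\ge n^{-I_\kappa(t)+o(1)}$.

Independently for each $i\in U$, draw $X_i$ from $\nu$ and join $i$ to a uniformly chosen set of $X_i$ vertices outside $U$. Sample the edges inside $U$ and inside its complement independently with probability $p$. Any $j\le k$ given edges from $i$ to the complement of $U$ are all present with probability $\E_\nu(X_i)_j/(N)_j=p^j$. So this law belongs to $\CG_k$.

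Since $|U|\bar\nu(s)\to\infty$, with probability tending to one some $X_i$ is at least $s$. The number of neighbors in $U$ of the first such vertex has mean $(|U|-1)p$ and variance $o(\sigma^2)$. Hence $T_n\ge t-o(1)$ with probability tending to one.

\smallskip
Now let $t\in[t_-(\kappa),t_+(\kappa)]$. If $t=t_*$, take $\bQ=\bP$, to which a) applies with every $\kappa$. Otherwise, by continuity, $t=t_-(\tilde\kappa)$ or $t=t_+(\tilde\kappa)$ for some finite $\tilde\kappa\ge\kappa$. Choose $\tilde k\ge k$ with $\tilde k/L\to\tilde\kappa$. Apply the corresponding construction to $\CG_{\tilde k}\subset\CG_k$, at levels tending to $t$, and take a diagonal sequence. It bounds $T_n$ by $t+o(1)$ on one side, and part a) for $\tilde k$ gives the bound on the other side.
\end{proof}

Let $\Delta_n$ be the largest integer such that $n\bar\mu(\Delta_n)\ge1$. By \eqref{binom}, $\Delta_n$ is at level $t_*$ and $n\bar\mu(\Delta_n)=O(1)$. Under $\bP$, the maximal degree fluctuates around $\Delta_n$ on the scale $\ell\asymp\sqrt{\rho/L}$. This scale is $L$ times finer than that of Theorem \ref{range}, yet no additional independence is needed to reach it.

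\begin{theorem}\label{tight}
Assume \eqref{regime}, and let $k/L\to\kappa\in(\kappa_*,\infty]$. Then for any sequence $\bQ\in\CG_k$ the random variables $(\dm-\Delta_n)/\ell$ are tight.
\end{theorem}

\begin{proof}
Decreasing $k$, we may assume that $\kappa<\infty$. It suffices to show that $\bQ(|\dm-\Delta_n|>4\omega\ell)\to0$ whenever $\omega\to\infty$ and $\omega=o(L)$. By Theorem \ref{mom} b) and \eqref{binom},
$$
\bQ(\dm\ge\Delta_n+\omega\ell)\le Cn\bar\mu(\Delta_n+\omega\ell)\to0 .
$$
For $s=\lfloor\Delta_n-2\omega\ell\rfloor$, relation \eqref{binom} gives $n\bar\mu(s+\omega\ell)\to\infty$. By Lemma \ref{second}, $\bQ(\dm\ge s-\omega\ell)\to1$.
\end{proof}

The distribution of the fluctuations behaves differently.

\begin{theorem}\label{law}
Assume \eqref{regime}, and let $k/L\to\kappa\in(0,\infty]$. The relation
\begin{equation}\label{kolm}
\sup_s\big|\bQ(\dm<s)-\bP(\dm<s)\big|\to0
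\end{equation}
holds for all sequences $\bQ\in\CG_k$ if and only if $\kappa=\infty$.
\end{theorem}

\begin{proof}
For an integer $s$, let $Y$ be the number of vertices with $d_i\ge s$, and put $\lambda_n=n\bar\mu(s)$.

\smallskip
\emph{The case $\kappa=\infty$.} By Theorem \ref{tight}, it suffices to consider $s=\Delta_n+O(\ell)$. Passing to a subsequence, we assume that $\lambda_n\to\lambda\in(0,\infty)$. We show that for each fixed $j$,
\begin{equation}\label{fact}
\bQ(d_1\ge s,\dots,d_j\ge s)=\bar\mu(s)^j(1+o(1)).
\end{equation}
Then the factorial moments of $Y$ tend to $\lambda^j$. So $Y$ is asymptotically Poisson with mean $\lambda$ under both $\bQ$ and $\bP$, which proves \eqref{kolm}.

Condition on the edges inside $\{1,\dots,j\}$. The other edges remain $(k-j^2)$-wise independent. Write $d_i=e_i+X_i$, where $e_i<j$ counts the inner edges. The variables $X_i$ depend on disjoint sets of $n-j$ edges. Apply Theorem \ref{mom} c) with $N=n-j$ and $K=\lfloor(k-j^2)/j\rfloor$. By linear programming duality, there are polynomials $P_i^\pm$ of degree at most $K$ such that, on $\{0,\dots,N\}$,
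$$
P_i^-(x)\le\one_{x\ge s-e_i}\le P_i^+(x),\qquad \E P_i^\pm(X_i)=\bP(X_i\ge s-e_i)(1+o(1)).
$$
As in \cite{GOWZ}, the product of the indicators lies between
$$
\prod_iP_i^+(X_i)-\sum_i(P_i^+-P_i^-)(X_i)\prod_{i'\ne i}P_{i'}^+(X_{i'})\qquad\text{and}\qquad\prod_iP_i^+(X_i).
$$
Both bounds have degree at most $k-j^2$. The conditional probability of the event in \eqref{fact} is therefore $(1+o(1))\prod_i\bP(X_i\ge s-e_i)$.

If $\tau=0$, then by \eqref{binom} a bounded shift of $s$ changes the tail by a factor $1+o(1)$. If $\tau>0$, it changes the tail by a bounded factor, and any fixed number of edges are all absent with probability $1-o(1)$. In both cases averaging over the inner edges gives \eqref{fact}.

\smallskip
\emph{The case $\kappa<\infty$.} Take $s=\Delta_n$, so that $1\le\lambda_n\le\Lambda$ for a constant $\Lambda$. Choose $\kappa'\in(0,J(t_*))$ with $I_{\kappa'}(t_*)<1/10$, and an integer $m>\max(1,\kappa/\kappa')$. Corollary \ref{dual} with $K=\lfloor\kappa'L\rfloor$ gives $h=\one_{x\ge s}+g$, where $g$ vanishes for $x\ge s$ and $|g|\le n^{-0.9}$. Put
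$$
\theta_b=-\frac bm,\qquad c_b=\one_{b=0}+\delta(-1)^b\binom mb\quad(0\le b\le m),\qquad\delta=2^{-m-1}e^{-\Lambda}.
$$
These numbers satisfy \eqref{cancel}. With $Z=\sum_ig(d_i)$ and the convention $0^0=1$, we have
$$
D_b=(1+\theta_b)^Y\exp\{\theta_bZ+O(n^{-0.8})\}.
$$
Here $|Z|\le n^{0.1}$, and $\E Z=-\lambda_n$ because $\E h(X)=0$. Inequality \eqref{finner} below and Hoeffding's lemma give $\E e^{y(Z+\lambda_n)}\le\exp(y^2n^{-0.8})$ for real $y$. Hence
$$
\bP(|Z+\lambda_n|>n^{-0.1})\le2\exp(-n^{0.6}/4).
$$
On this exceptional event $|D|\le C\exp(n^{0.1})$. Outside it,
$$
D=1+\delta\sum_{b=0}^m(-1)^b\binom mb\Big(1-\frac bm\Big)^Ye^{b\lambda_n/m}+o(1)\ge\frac12-o(1).
$$
Thus $\E D^-\le e^{-\sqrt n}$, and Lemma \ref{glue} gives $\bQ\in\CG_k$ with
$$
\bQ(Y=0)-\bP(Y=0)=\delta\,(1-e^{\lambda_n/m})^m\,\bP(Y=0)+o(1).
$$
By the first part of the proof, $\bP(Y=0)=e^{-\lambda_n}+o(1)$. The right-hand side stays away from zero, so \eqref{kolm} fails.
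\end{proof}

\section{Proofs of Theorems \ref{L1} and \ref{mom}}

\subsection{Proof of Theorem \ref{L1}}

The statement is a restricted range inequality in the spirit of Mhaskar and Saff \cite{MS}. Since $\mu$ is discrete, we apply the maximum principle to the generating function of $P\mu$ rather than to $P$ itself.

Let $\E|P(X)|=1$. Since $\E(X)_jz^X=(N)_j(pz)^j(q+pz)^{N-j}$, we can write
$$
F(z):=\E P(X)z^X=(q+pz)^{N-K}F_0(z),\qquad\deg F_0\le K .
$$
Clearly $|F|\le1$ on the unit circle. For fixed $M$, and uniformly in $z=e^y$ with complex $|y|\le M/\ell$,
\begin{equation}\label{taylor}
(N-K)\ln|q+pz|=Np^2\ln|z|+\sigma^2\re(z-1)+o(L).
\end{equation}
For $\tau>0$ this holds because $p=O(L/n)$. For $\tau=0$ it follows from the Taylor expansion at $z=1$, whose error is $O(Np^2\ell^{-3}+K/\ell)=O(L/\ell)$.

\medskip\noindent\emph{The maximum principle.} Put $a=\min\{1,\sqrt{K/(2\sigma^2)}\}$, so that $a\asymp1/\ell$. Consider the arc $\Gamma=\{e^{i\theta}:|\sin(\theta/2)|\le a\}$, and define $\eta=\eta(z)$ by
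\begin{equation}\label{eta}
z+z^{-1}-2=a^2(\eta+\eta^{-1}-2),\qquad|\eta|\ge1 .
\end{equation}
We have $|\eta|=1$ exactly on $\Gamma$. Off $\Gamma$, the function $\eta$ is holomorphic except for simple poles at $0$ and $\infty$. On $\Gamma$, relations \eqref{taylor} and \eqref{eta} give
$$
\ln|F_0|\le\sigma^2(1-\cos\theta)+o(L)=\sigma^2a^2\re(1-\eta^{-1})+o(L).
$$
The function $F_0^2\,(z\eta)^{-K}\exp\{-2\sigma^2a^2(1-\eta^{-1})\}$ is holomorphic on the complement of $\Gamma$ in the Riemann sphere, and its modulus is continuous on the sphere. Therefore, uniformly in $z$,
\begin{equation}\label{maxp}
\ln|F_0(z)|\le\frac K2\ln|z\eta|+\sigma^2a^2\re(1-\eta^{-1})+o(L).
\end{equation}

Let $z=Re^{i\theta}$ with $0\le\ln R\le C/\ell$ and $|\theta|\le\pi$. By \eqref{eta}, $|\eta|\le C(1+\ell^2\theta^2)$. Also $|q+pz|^2=(q+pR)^2-2pqR(1-\cos\theta)$. Together with \eqref{maxp} and with \eqref{taylor} at $z=R$, this gives
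$$
|F(z)|\le R^{Np}\exp\big\{L\big(C+C\ln(1+\ell^2\theta^2)-c\ell^2\theta^2\big)\big\}.
$$
Hence for every $B>0$ there is $M$ such that
\begin{equation}\label{far}
\int_{M/\ell\le|\theta|\le\pi}|F(Re^{i\theta})|\,d\theta\le R^{Np}\,\ell^{-1}n^{-B}.
\end{equation}
The number $P(x)\mu(x)$ is the coefficient of $z^x$ in $F$. The Cauchy formula with $R=1$, the bound $|F|\le1$ and \eqref{far} prove a).

\medskip\noindent\emph{The bound on a larger circle.} For $|z|>1$ put
$$
\Psi(z)=\sigma^2(z-1)+\frac K2\ln(z\eta)+\sigma^2a^2(1-\eta^{-1}),\qquad\zeta=\frac{z+z^{-1}}2 .
$$
The real part of $\Psi$ is single-valued. Differentiating \eqref{eta}, we obtain
\begin{equation}\label{der}
z\Psi'(z)=\begin{cases}
K/2+\sigma^2\zeta+\sigma^2\sqrt{(\zeta+1)(\zeta-1+2a^2)},&K\le2\sigma^2,\\
K+2\sigma^2\zeta,&K\ge2\sigma^2,
\end{cases}
\end{equation}
where the square root is asymptotic to $\zeta$ at infinity. If $|z|>1$ and $\im z>0$, then $\im\zeta>0$, and so $\im z\Psi'(z)>0$. Since $\partial_\theta\re\Psi=-\im z\Psi'$, it follows by symmetry that $\re\Psi(Re^{i\theta})\le\Psi(R)$ for all $\theta$.

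Let $s'=s-Np^2$ and $\ln R\asymp1/\ell$. By \eqref{taylor}, \eqref{maxp}, \eqref{far} and the Cauchy formula, for $x\ge s$ we have
$$
|P(x)|\mu(x)\le C\ell^{-1}R^{s-x}\big(e^{\Psi(R)-s'\ln R+o(L)}+n^{-B}\big).
$$
As $\sum_{x\ge s}R^{s-x}=O(\ell)$, this gives
\begin{equation}\label{tail}
\E\big(|P(X)|\one_{X\ge s}\big)\le e^{\Psi(R)-s'\ln R+o(L)}+Cn^{-B}.
\end{equation}

\medskip\noindent\emph{The choice of the radius.} In this step $n$ is fixed and $K>0$ is a real parameter. The functions $w,I,J,I_\kappa$ are taken with the exact values $\tau=1/\ell$ and $t=(s-Np)/(\sigma\sqrt L)$, so that $s'=\sigma^2(1+\tau t)$. Let
$$
G(K)=\min_{R\ge1}\big(\Psi(R)-s'\ln R\big).
$$
Write $R=e^{2\beta}$ and $\eta(R)=e^{2\gamma}$. Then \eqref{eta} becomes $\sinh\beta=a\sinh\gamma$, and \eqref{der} becomes
$$
R\Psi'(R)=\begin{cases}
\sigma^2+K/2+\sigma\sqrt{2K}\cosh(\beta+\gamma),&K\le2\sigma^2,\\
K+2\sigma^2\cosh(\beta+\gamma),&K\ge2\sigma^2 .
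\end{cases}
$$
This expression increases with $R$. For $K\le LJ(t)$, the minimizer is therefore given by
\begin{equation}\label{saddle}
\cosh(\beta+\gamma)=w(t,K/L).
\end{equation}
At fixed $R$ we have $\partial_K\Psi=\frac12\ln(R\eta)=\beta+\gamma$. For $K>2\sigma^2$ this is clear, since $\eta=R$. For $K<2\sigma^2$ it follows from $\sigma^2a^2=K/2$ and $K\partial_K\eta=-\eta(\eta-1)/(\eta+1)$. Thus $G'(K)=\arcosh w(t,K/L)$. Moreover,
$$
G(0+)=\min_{R\ge1}\big(\sigma^2(R-1)-s'\ln R\big)=-LI(t).
$$
We conclude that
\begin{equation}\label{G}
G(K)=L\big(I_{K/L}(t)-I(t)\big),\qquad 0<K\le LJ(t).
\end{equation}
At $K=LJ(t)$ the minimizer is $R=1$ and $G=0$. This proves the identity $I_{J(t)}(t)=I(t)$ for all $\tau,t>0$, and by continuity for $\tau=0$.

Finally, let $n\to\infty$ with $\kappa<J(t)$. By \eqref{saddle}, $\beta+\gamma$ has a finite positive limit. Since $\sinh\beta=a\sinh\gamma$ and $a\le1$, we get $\ln R\asymp a\asymp1/\ell$. So \eqref{tail} applies to the minimizer. Taking $B>I(t)$ and using \eqref{G} proves b). \qed

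\subsection{Proof of Theorem \ref{mom}}

The orthonormal polynomials $\pi_j$ of $\mu$ are the Krawtchouk polynomials \cite{Sz}. They satisfy
$$
x\pi_j=A_{j+1}\pi_{j+1}+B_j\pi_j+A_j\pi_{j-1},\qquad A_j^2=j(N-j+1)pq,\quad B_j=Np+j(q-p).
$$
The zeros of $\pi_r$ are the eigenvalues of the corresponding $r\times r$ Jacobi matrix. Put $w_j=(s-B_j)/(2A_j)$. Uniformly for $v=2j/L$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{wj}
w_j=\frac{t-\tau v/2}{\sqrt{2v}}+o(1).
\end{equation}
In a) and b) we may assume that $\kappa<\infty$. We set $r=\lfloor K/2\rfloor$.

When $\tau>0$, we also use the following reduction. For $0\le j<\min(K,s)$, let $\mu'$ be the binomial distribution with parameters $N-j$ and $p$. Then
\begin{equation}\label{shift}
(x)_j\,\mu(x)=(N)_j\,p^j\mu'(x-j).
\end{equation}
Given $\nu\in\CM_K$, define $\nu'$ by the same relation. It is a probability measure with the same first $K-j$ moments as $\mu'$. Since $(x)_j\ge(s)_j$ for $x\ge s$, we have $\bar\nu(s)\le\bar\nu'(s-j)\,\mu(s)/\mu'(s-j)$. If $s-j$ is at a positive level for $\mu'$, then \eqref{binom} gives
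\begin{equation}\label{red}
\frac{\bar\nu(s)}{\bar\mu(s)}\le C\,\frac{\bar\nu'(s-j)}{\bar\mu'(s-j)} .
\end{equation}

\medskip\noindent a) Suppose first that $\tau^2\kappa\le2$. For $j\le r$, the sequences $A_j$ and $B_j$ are nondecreasing, and $w_j\ge w_r>1$. All zeros of $\pi_r$ are at most $B_r+2A_r<s$. Hence $\bar\nu(s)\le\pi_r(s)^{-2}$.

The ratios $y_j=A_j\pi_j(s)/\pi_{j-1}(s)$ satisfy
$$
y_1=s-B_0,\qquad y_{j+1}=s-B_j-A_j^2/y_j .
$$
Let $z_j=A_je^{\arcosh w_j}$ be the larger root of $z+A_j^2/z=s-B_j$. It is nonincreasing in $j$. We have $y_1\ge z_1$, and $y_j\ge z_j$ implies $y_{j+1}\ge z_j\ge z_{j+1}$. By \eqref{wj} and Fatou's lemma,
$$
\ln\pi_r(s)^2\ge2\sum_{j=1}^r\arcosh w_j\ge(I_\kappa(t)-o(1))L .
$$

If $\tau^2\kappa>2$, we use \eqref{red} with $j=\lfloor K-2Np\rfloor$. The new parameters are $\kappa'=2/\tau^2$ and $t'=t-\tau(\kappa-\kappa')$. For $v\ge\kappa'$ we have $w(t',v)=w(t,v+\kappa-\kappa')$. It follows that $\kappa'<J(t')$ and
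$$
I(t')-I_{\kappa'}(t')=I(t)-I_\kappa(t).
$$
The previous case, \eqref{red} and \eqref{binom} now give a).

\medskip\noindent b) Suppose first that $\tau t\le3$, and allow $s$ to be real. By \eqref{wj}, we can choose $J(t)<v_1<v_2<\kappa$ such that $|w_j|\le1-c$ for $v_1L/2-2\le j\le v_2L/2+2$. In this range,
$$
A_{j+1}/A_j=1+O(1/L),\qquad w_{j+1}-w_j=O(1/L).
$$
Let $u_j=\pi_j(s)$, and consider the quadratic form of Tur\'an type
$$
\mathcal E_j=u_j^2-2w_ju_ju_{j-1}+u_{j-1}^2\asymp u_j^2+u_{j-1}^2>0 .
$$
This form is invariant under the recurrence with frozen coefficients, so $\mathcal E_{j+1}=(1+O(1/L))\mathcal E_j$. Hence $u_j^2+u_{j-1}^2$ varies by at most a bounded factor over the range.

Let $\phi$ be the tent function of height one supported on $[v_1,v_2]$. Put $\phi_j=\phi(2j/L)$ and $W=\sum_j\phi_ju_j\pi_j$. The coefficient of $\pi_j$ in $(x-s)W$ equals
$$
A_{j+1}(\phi_{j+1}-\phi_j)u_{j+1}+A_j(\phi_{j-1}-\phi_j)u_{j-1}.
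$$
Since $A_j=O(\sigma\sqrt L)$ and $\phi_{j+1}-\phi_j=O(1/L)$, we get
\begin{equation}\label{quasi}
\|(x-s)W\|_2\le C_1\ell\,\|W\|_2 ,
\end{equation}
where $C_1$ depends only on $\tau,t,v_1,v_2$. The polynomial $V=W^2/\|W\|_2^2$ has degree at most $v_2L\le K-2$ and satisfies \eqref{V}.

Since $\deg W\le r-2$, inequality \eqref{quasi} also shows that $\pi_r$ has a zero within $C_1\ell$ of $s$. We apply this to $s\pm2C_1\ell$ and $s\pm5C_1\ell$. It gives two zeros in each of the intervals $[s-6C_1\ell,s)$ and $(s,s+6C_1\ell]$.

Let $\mu_r$ be the Gauss quadrature measure of $\mu$, which is supported on the zeros of $\pi_r$. The Chebyshev--Markov--Stieltjes inequalities \cite[Section 3.41]{Sz} state that
$$
\mu_r((x,\infty))\le\nu((x,\infty))\le\nu([x,\infty))\le\mu_r([x,\infty))
$$
for each zero $x$ of $\pi_r$ and each probability measure $\nu$ with the same first $2r-1$ moments as $\mu$. Using them for both $\nu$ and $\mu$ at the zeros just found, we obtain
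\begin{equation}\label{cms}
\bar\mu(s+6C_1\ell)\le\bar\nu(s)\le\bar\mu(s-6C_1\ell).
\end{equation}
By \eqref{binom}, the right-hand side is at most $C\bar\mu(s)$.

If $\tau t>3$, take $j=\lfloor s-4Np\rfloor$. Then $s-j$ is at level $3/\tau$ for $\mu'$, and
$$
(K-j)/L\to\kappa-J(t)+J(3/\tau)>J(3/\tau).
$$
So the previous case applies to $\mu'$ and yields a polynomial $\tilde V$. The tail bound follows from \eqref{red}. By \eqref{shift}, the polynomial $V(x)=(x)_j\tilde V(x-j)/((N)_jp^j)$ has the required properties.

\medskip\noindent c) Let $\tau=0$. We repeat the proof of \eqref{quasi} with a fixed $v_1\ge8t^2$ and $v_2=2v_1$. Now $|w_j|\le1/2$, and each error term $O(1/L)$ above is $O(1/(v_1L))$ with an absolute constant. Since $A_j\le2\sigma\sqrt{v_1L}$, we get $C_1=O(v_1^{-1/2})$. As $\ell\to\infty$ and $v_1$ is arbitrarily large, \eqref{cms} and \eqref{binom} prove c).

Let $\tau>0$. By the Bonferroni inequalities \cite[Chapter IV]{Fe}, successive partial sums of
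$$
\bar\nu(s)=\sum_{j\ge s}(-1)^{j-s}\binom{j-1}{s-1}\E_\nu\binom Xj
$$
lie on opposite sides of $\bar\nu(s)$. The terms with $j\le K$ are the same for $\nu$ and $\mu$. Thus
$$
|\bar\nu(s)-\bar\mu(s)|\le2^K\binom NKp^K\le(2eNp/K)^K .
$$
Since $Np=O(L)$ and $K/L\to\infty$, this is smaller than any power of $1/n$. \qed

\section{Construction of the graphs and discussion}

\subsection{Proof of Lemma \ref{glue}}

We use Finner's generalization of the H\"older inequality \cite{Fi} in the following form. If $g_1,\dots,g_u$ are functions of independent random variables, and each variable enters at most two of the functions, then
\begin{equation}\label{finner}
\E\prod_i|g_i|\le\prod_i\|g_i\|_2 .
\end{equation}

For a set $S$ of edges, let $\xi_S=\prod_{e\in S}(\mathrm a_e-p)/\sqrt{pq}$. These functions form an orthonormal basis of $L^2(\bP)$, and $|\xi_S|\le n^{|S|/2}$. A nonnegative function $\tilde D$ is the density of a law in $\CG_k$ exactly when $\E\xi_S(\tilde D-1)=0$ for all $|S|\le k$. We first prove that
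\begin{equation}\label{almost}
|\E\xi_S(D-1)|\le e^{-cL^3},\qquad|S|\le k .
\end{equation}

By symmetry, $h(d_i)=\sum_{S'}\hat h_{|S'|}\xi_{S'}$, where $S'$ runs over the sets of edges at $i$. The sum of $\xi_{S'}$ over such sets of size $j$ is a polynomial of degree $j$ in $d_i$. Hence
$$
\hat h_j=0\quad(j\le K),\qquad\sum_j\binom Nj\hat h_j^2=\|h\|_2^2 .
$$
Expanding the products $D_b$ over vertex sets $U$ and using \eqref{cancel}, we get
\begin{equation}\label{expand}
\E\xi_S(D-1)=\sum_{|U|\ge m}\Big(\sum_bc_b\theta_b^{|U|}\Big)\,\E\Big(\xi_S\prod_{i\in U}h(d_i)\Big).
\end{equation}

Fix $U$ with $|U|=u\ge m$. The corresponding term vanishes if $S$ contains an edge with both ends outside $U$. Otherwise, let $k_i$ be the number of edges of $S$ that join $i\in U$ to the complement of $U$. We integrate over all edges leaving $U$. The expectation in \eqref{expand} becomes $\E\,\xi_{S_U}\prod_{i\in U}g_i$, where $S_U$ is the part of $S$ inside $U$ and
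$$
g_i=\sum_{S'}\hat h_{k_i+|S'|}\,\xi_{S'}.
$$
Here $S'$ runs over the subsets of the $u-1$ edges at $i$ inside $U$.

\emph{Small sets do not contribute.} Some $i\in U$ has $k_i\le k/u\le k/m$. If $u\le K-k/m$, then $g_i=0$ for this $i$. Since $\kappa'>\kappa/m$, only the sets with $u\ge\delta L$ remain, where $\delta>0$ is fixed.

\emph{Large sets contribute little.} Put $\beta_u=\min\{1,(u+k)/N\}$. Since $u-1+k_i\le\min(N,u+k)$,
$$
\binom{u-1}j\le\binom{u-1+k_i}{j+k_i}\le\beta_u^{\,j+k_i}\binom N{j+k_i},\qquad 0\le j\le u-1 .
$$
Only the terms with $j+k_i>K$ occur in $g_i$, so $\|g_i\|_2^2\le\beta_u^K\|h\|_2^2$. Each edge inside $U$ enters two of the functions $g_i$, so \eqref{finner} applies. With $\vep=\max_b|\theta_b|\,\|h\|_2$, it gives
$$
|\E\xi_S(D-1)|\le Cn^{k/2}\sum_{\delta L\le u\le n}\Big(\frac{en}u\,\vep\,\beta_u^{K/2}\Big)^u .
$$
For $u\ge\delta L$ the quantity $n\beta_u/u$ is bounded, and $\vep\to0$. So the $u$-th term is at most $2^{-u}\beta_u^{(K/2-1)u}$. If $u\le\sqrt n$, then $\beta_u\le n^{-1/3}$, and the term is at most $2^{-u}e^{-cL^3}$. The terms with $u>\sqrt n$ sum to at most $2^{1-\sqrt n}$. As $n^{k/2}=e^{O(L^2)}$, this proves \eqref{almost}.

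The same computation applies to a single product $D_b$ with $S=\emptyset$. In this case all $k_i$ are zero, so the sets with $1\le u\le K$ do not contribute, even without \eqref{cancel}. Hence $\E D_b\to1$.

It remains to make the moments exact. We do this by a correction of the kind used by Alon, Goldreich and Mansour \cite{AGM}. Since $\E D^-\le e^{-\sqrt n}$, the bound \eqref{almost} holds for $D^+$ as well, with a smaller $c$. Put
$$
H=\sum_{|S|\le k}\big(\E\xi_S(D^+-1)\big)\,\xi_S .
$$
Then $\|H\|_\infty\le n^{3k}e^{-cL^3}\to0$. The function
$$
\tilde D=\frac{D^+-H+\|H\|_\infty}{1+\|H\|_\infty}
$$
is nonnegative and satisfies $\E\xi_S(\tilde D-1)=0$ for all $|S|\le k$. It is therefore the density of a law in $\CG_k$, and $\E|\tilde D-D|\to0$. \qed

\subsection{Concluding remarks}

Let us compare our bounds with the Markov inequality for centered moments used in \cite{K19}. For $\chi=\infty$ and even $K\sim\kappa L$, the $K$-th centered moment of a degree equals $(K\sigma^2/e)^{K/2}n^{o(1)}$. The resulting tail exponent is $\frac\kappa2\ln(et^2/\kappa)$, which reaches $1$ at $t=t_*$ only for $\kappa=2$. Theorem \ref{range} shows that the same upper bound on $\dm$ already follows from the moments up to order $\ln n$, and that no smaller constant suffices. The order $2\ln n$ is needed for the matching lower bound.

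Three questions are not settled here. We do not know whether tightness holds for suitable sequences $k$ with $\kappa=\kappa_*$. We have not treated the regime $\rho=o(\ln n)$. Finally, our extremal laws come from an existence argument, and we do not know whether the endpoints $t_\pm(\kappa)$ can be attained by laws of small support, such as those built from linear codes.

\end{document}
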